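\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ehat}{\hat{\mathbb E}}
\newcommand{\Vhat}{\hat V}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\title{Minimax concentration around the expectation set\\ under sublinear expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seyoum recently proved a Bernstein inequality for the distance from the sample mean to the expectation set under a sublinear expectation. We study how far it can be improved when any statistic may replace the sample mean. Consider $n$ i.i.d.\ vectors in $\R^d$, bounded by $M$, whose sublinear distribution is generated by laws of total variance at most $\sigma^2$. We prove:
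(i)~for $\sigma\le M$ and $t\le M/4$, the best exponential rate of the tail at $t$, as $n\to\infty$, is $D^{-1}\log(1+Dt^2/\sigma^2)$ up to universal constants, where $D=\min\{d,M/t\}$;
(ii)~a one-pass weighted mean attains this rate with $D\asymp d\log(M/t)$ and a constant prefactor, for all $n\ge D$; and
(iii)~the best radius that holds with confidence $1-\delta$ uniformly in $M$ is $(1+o(1))\,\sigma\sqrt{d\log(1/\delta)/(n\log d)}$, when $d$ and $\log(1/\delta)/\log d$ diverge and this radius is $o(\sigma)$.
In particular, the dimension-free sub-Gaussian mean estimators of classical probability have no counterpart, in terms of $\sigma$, under mean uncertainty.
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be i.i.d.\ random vectors in $\R^d$ under a sublinear expectation $\Ehat$, with $|X_i|\le M$. Their common distribution has the form
\begin{equation}\label{eq:gen}
\Ehat[\varphi(X_i)]=\sup_{Q\in\cQ}\int\varphi\,dQ
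\end{equation}
for a compact family $\cQ$ of laws. The means of these laws span a convex set $\Theta$, the expectation set. Write $\rho_\Theta$ for the distance to $\Theta$, $\Vhat$ for the upper capacity and $\bar X_n$ for the sample mean. Li and Hu~\cite{LH} proved that $\Ehat[\rho_\Theta^2(\bar X_n)]\le\bar\sigma^2/n$, where $\bar\sigma^2=\inf_{\theta\in\Theta}\Ehat[|X_1-\theta|^2]$. Seyoum~\cite[Theorem~5.1]{S} obtained the exponential bound
\begin{equation}\label{eq:S}
\Vhat\bigl(\rho_\Theta(\bar X_n)>t\bigr)\le(d+1)\exp\Bigl(-\frac{nt^2}{2\bar\sigma^2+4Mt/3}\Bigr).
\end{equation}

The size of $\Theta$ enters \eqref{eq:S} twice, since both $\bar\sigma$ and $M$ are at least half its diameter. Consider the sharpness example of~\cite[Section~6]{S}, in which a fixed noise is shifted by an uncertain point of $\Theta$. Enlarging $\Theta$ does not change the noise, and it only enlarges the target. One may therefore hope for a bound that involves only the \emph{noise level} $\sigma$, by which we mean a number such that every $Q\in\cQ$ has total variance at most $\sigma^2$. One can always take $\sigma\le\bar\sigma$.

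Each of the two parameters can be removed on its own. An inequality of Pinelis replaces $\bar\sigma$ by $\sigma$, and $d+1$ by $2$ (Corollary~\ref{cor:mean}). A clipped mean keeps $\bar\sigma$ and removes $M$ for $t\le\bar\sigma$ (Remark~\ref{rem:bar}). When $\Theta$ is a point, $\sigma$ and $\bar\sigma$ can be identified, and one recovers the tail $\exp(-cnt^2/\sigma^2)$ of robust mean estimation, valid for $t\le\sigma$ in every dimension. We show that under mean uncertainty no statistic achieves both improvements, and we determine what can be achieved instead.

\subsection{Main results}

Let $\Delta_n(t;M)$ be the smallest worst-case value of $\Vhat(\rho_\Theta(T)>t)$ over statistics $T$, given $d$, $\sigma$ and $M$ (Definition~\ref{def:minimax}). The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. Put
\[
I(D)=\frac1D\log\Bigl(1+\frac{Dt^2}{\sigma^2}\Bigr)\ge\frac{t^2}{\sigma^2+Dt^2},
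\qquad D_*=\min\Bigl\{d,\frac Mt\Bigr\}.
\]

\begin{enumerate}
\item[(i)] \emph{The optimal exponent} (Theorem~\ref{thm:lower} and Corollary~\ref{cor:exp}). Let $\sigma\le M$ and $t\le M/4$. For $n\ge2D_*\log(4D_*)$,
\[
\Delta_n(t;M)\ge\tfrac14\exp\bigl(-CnI(D_*)\bigr),
\]
and $-n^{-1}\log\Delta_n(t;M)\asymp I(D_*)$ for all large $n$. Thus, in the exponential rate, the term $Mt$ of \eqref{eq:S} can be lowered to $\min\{Mt,dt^2\}$, and the only further gain is Bennett's logarithm. The sub-Gaussian rate $t^2/\sigma^2$ is available precisely when $t=O(\sigma/\sqrt d+\sigma^2/M)$. If $d\ge M/t$, no statistic improves the exponent of the sample mean by more than a constant factor.

\item[(ii)] \emph{A one-pass estimator} (Theorem~\ref{thm:upper}). For $t\le M/4$ and $n\ge K:=4(d+1)\log(1+M^2/t^2)$, an explicit weighted mean $T$ satisfies
\[
\Vhat\bigl(\rho_\Theta(T)>t\bigr)\le4\exp\bigl(-cnI(K)\bigr).
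\]

\item[(iii)] \emph{Bounds that do not depend on $M$} (Theorem~\ref{thm:radius}). For $d\ge2$, $\delta\le d^{-7}$ and $n\ge3d\log(1/\delta)/\log d$, the smallest radius that can be guaranteed with confidence $1-\delta$ for all $M$ is of order
\[
\sigma\sqrt{\frac{d}{\log d}\cdot\frac{\log(1/\delta)}{n}}.
\]
The leading constant tends to $1$ when $d$ and $\log(1/\delta)/\log d$ diverge and this radius is $o(\sigma)$. For $1\le nt^2/\sigma^2\le\min\{d,n\}/4$, the best tail that is uniform in $M$ is polynomial in $nt^2/\sigma^2$.
\end{enumerate}

The lower bound in (i) uses only product priors. The lower bound in (iii) uses a single three-point noise shifted over a polytope, with $M$ exponentially large in $n$. It exploits the fact that Peng's independence lets each shift depend on the past.

\subsection{Related work}

The noise level $\sigma$ is the variance parameter of Fang, Peng, Shao and Song~\cite{FPSS}, whose bounds also contain the diameter of $\Theta$. Jin and Peng~\cite{JP} estimate the endpoints of $\Theta$ when $d=1$; see also~\cite[Section~2.2]{FPSS}. The lower bound in~\cite[Section~6]{S} concerns the sample mean at $t=O(n^{-1/2})$. We know of no earlier minimax result for the loss $\rho_\Theta$.

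For a single law, sub-Gaussian estimators were developed by Catoni~\cite{Cat}, Minsker~\cite{Min} and Lugosi and Mendelson~\cite{LM}. The work closest to (iii) is that of Chen and Cherapanamjeri~\cite{CC}. For classical i.i.d.\ data and Mahalanobis loss, they prove a lower bound of order $\sqrt{d\log(1/\delta)/(n\log d)}$ and an upper bound of order $\sqrt{d\log(1/\delta)/n}$. Their obstruction comes from the unknown norm, and it is absent for Euclidean loss with bounded total variance. Lemma~\ref{lem:hide} shows that mean uncertainty brings an obstruction of this kind back. Proposition~\ref{prop:helly} borrows their use of Helly's theorem, which is also related to the safe areas of Byzantine agreement~\cite{MHVG}. The power of adaptively chosen points at unbounded scales was shown, for self-normalised martingales, by Chen, Qian, Rakhlin and Zhivotovskiy~\cite{CQRZ}.

The weights in Section~\ref{sec:weights} are of a familiar type. The fixed-point version is a regularised $M$-estimator of scatter in the sense of Maronna~\cite{Mar}. Sequential weights of this form, together with the determinant argument that controls them, are used for corrupted linear bandits~\cite{HZZG}. What we add is Lemma~\ref{lem:det}, which compares the weighted mean with an arbitrary convex set of means.

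\section{Preliminaries}

A \emph{model} with parameters $(d,\sigma,M)$ is a nonempty weakly compact family $\cQ$ of laws on the ball $B_M=\{x\in\R^d:|x|\le M\}$ such that
\[
\int|x-m(Q)|^2\,Q(dx)\le\sigma^2\quad\text{for all }Q\in\cQ,\qquad m(Q)=\int x\,Q(dx).
\]
The family need not be convex. Its expectation set is $\Theta=\conv\{m(Q):Q\in\cQ\}$. A \emph{shift model} consists of the laws of $\theta+\xi$, $\theta\in\Theta$, for one centred random vector $\xi$.

For a Lipschitz function $\varphi$ on $B_M^n$, set $\varphi_n=\varphi$,
\[
\varphi_{i-1}(x_1,\dots,x_{i-1})=\max_{Q\in\cQ}\int\varphi_i(x_1,\dots,x_{i-1},x)\,Q(dx),
\qquad\Ehat[\varphi]=\varphi_0.
\]
This is the regular sublinear expectation under which the coordinates $X_i$ are independent in Peng's sense~\cite{Peng} and satisfy \eqref{eq:gen}. Its \emph{priors} form the set $\cP$ of probability measures $P$ with $E_P\le\Ehat$ on Lipschitz functions, and $\Vhat(A)=\sup_{P\in\cP}P(A)$.

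\begin{definition}[Minimax tail]\label{def:minimax}
For given $d$ and $\sigma$, and for $t>0$, let
\[
\Delta_n(t;M)=\inf_T\sup_{\cQ}\Vhat\bigl(\rho_\Theta(T(X_1,\dots,X_n))>t\bigr).
\]
The infimum is over Borel maps $T:(\R^d)^n\to\R^d$, which may depend on $t,\sigma,M$. The supremum is over models with parameters $(d,\sigma,M)$. In $\Delta_n(t;\infty)$ the supremum also runs over all finite $M$.
\end{definition}

We use two published results.

\begin{proposition}[{\cite[Proposition~2.1]{HLL}}]\label{prop:HLL}
If $P\in\cP$ and $f$ is Lipschitz, then $E_P[f(X_i)\mid X_1,\dots,X_{i-1}]\le\Ehat[f(X_i)]$, $P$-a.s.
\end{proposition}

\begin{theorem}[{\cite[Theorem~3.4]{Pin}}]\label{thm:pin}
Let $Y_i$ be martingale differences in a Euclidean space with $|Y_i|\le b$ and $\sum_iE[|Y_i|^2\mid\cG_{i-1}]\le V$. Then, for $y>0$,
\[
P\Bigl(\Bigl|\sum_iY_i\Bigr|\ge y\Bigr)\le2\exp\Bigl(-\frac V{b^2}\,h\Bigl(\frac{by}V\Bigr)\Bigr),
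\qquad h(u)=(1+u)\log(1+u)-u.
\]
\end{theorem}

We also use the standard fact that a continuous surjection between compact metric spaces has a Borel right inverse.

\section{Martingale reduction}

The reduction in~\cite{S} centres $X_i$ given the past observations. To see $\sigma$ in place of $\bar\sigma$, we also condition on the law from which $X_i$ is drawn.

\begin{lemma}[Description of the priors]\label{lem:priors}
A measure belongs to $\cP$ if and only if it is the law of a sequence $(X_i)$, adapted to some filtration $(\cG_i)$, for which the conditional law of $X_i$ given $\cG_{i-1}$ lies in $\cQ$ almost surely.
\end{lemma}

\begin{proof}
For such a sequence, $\varphi_i(X_1,\dots,X_i)$ is a supermartingale, so $E[\varphi]\le\varphi_0$.

Conversely, let $P\in\cP$. Apply Proposition~\ref{prop:HLL} to a countable family of Lipschitz functions dense in $C(B_M)$. By the Hahn--Banach theorem, the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$ lies in the closed convex hull of $\cQ$. It is therefore the barycentre of a probability measure on $\cQ$, which we select by a Borel right inverse of the barycentre map. Generate the sequence by drawing $Q_i$ from this measure and then $X_i$ from $Q_i$. Take $\cG_{i-1}$ to be generated by all draws that precede $X_i$.
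\end{proof}

In all upper bounds we fix a prior, realise it as in Lemma~\ref{lem:priors}, and write
\[
X_i=\theta_i+\xi_i,\qquad\theta_i=E[X_i\mid\cG_{i-1}]\in\Theta,\qquad E[|\xi_i|^2\mid\cG_{i-1}]\le\sigma^2.
\]
For $\tau>0$ let $[x]_\tau=x\min\{1,\tau/|x|\}$. Then
\begin{equation}\label{eq:clip}
|x-[x]_\tau|=(|x|-\tau)_+\le\frac{|x|^2}{4\tau},
\qquad\text{so}\qquad
\bigl|E[[\xi_i]_\tau\mid\cG_{i-1}]\bigr|\le\frac{\sigma^2}{4\tau}.
\end{equation}

\begin{lemma}[Bounded adapted sums]\label{lem:ben}
Let $Y_1,\dots,Y_n$ be adapted, with $|Y_i|\le\tau$, $E[|Y_i|^2\mid\cG_{i-1}]\le\sigma^2$ and $|E[Y_i\mid\cG_{i-1}]|\le\beta$. Then, for $y>0$,
\[
P\Bigl(\Bigl|\sum_iY_i\Bigr|\ge n\beta+y\Bigr)\le2\exp\Bigl(-\frac y{4\tau}\log\Bigl(1+\frac{2\tau y}{n\sigma^2}\Bigr)\Bigr).
\]
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:pin} to the centred variables, with $b=2\tau$ and $V=n\sigma^2$, and use $h(u)\ge\frac u2\log(1+u)$.
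\end{proof}

\begin{corollary}[The sample mean]\label{cor:mean}
In every model,
\[
\Vhat\bigl(\rho_\Theta(\bar X_n)>t\bigr)\le\min\Bigl\{\frac{\sigma^2}{nt^2},\ 2\exp\Bigl(-\frac n8I(M/t)\Bigr)\Bigr\}.
\]
\end{corollary}

\begin{proof}
By convexity of $\Theta$, $\rho_\Theta(\bar X_n)\le|\sum_i\xi_i|/n$. Use Chebyshev's inequality, and Lemma~\ref{lem:ben} with $\tau=2M$, $\beta=0$ and $y=nt$.
\end{proof}

\begin{remark}[Keeping $\bar\sigma$]\label{rem:bar}
Our lower bounds concern $\sigma$, and they would be false for $\bar\sigma$. Indeed, suppose that $\bar\sigma$ is known, that $t\le\bar\sigma$ and that $k=\lfloor n/2\rfloor\ge1$. Let $\theta^*$ attain the infimum that defines $\bar\sigma$. Outside an event of probability $2^k16^{-k/2}=2^{-k}$, more than half of $X_1,\dots,X_k$ lie within $4\bar\sigma$ of $\theta^*$. Let $z$ be the first of these $k$ points that is within $8\bar\sigma$ of more than half of them. Then $|z-\theta^*|\le12\bar\sigma$, so $E[|X_i-z|^2\mid\cG_{i-1}]\le(13\bar\sigma)^2$ for $i>k$.

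Take $\tau=(13\bar\sigma)^2/t$. By \eqref{eq:clip}, the conditional mean of $z+[X_i-z]_\tau$ is within $t/4$ of $\theta_i$. By Theorem~\ref{thm:pin}, the average of these vectors over $i>k$ is within $t$ of $\Theta$, except with probability $C\exp(-cnt^2/\bar\sigma^2)$.
\end{remark}

\section{Concentration via ellipsoidal weights}\label{sec:weights}

When $\Theta$ is large, the observations have no common centre around which to clip. We instead reduce the weight of observations that fall outside an ellipsoid fitted to the data. In a direction where the ellipsoid is thin, no observation has much influence. In a direction where it is thick, the data pull the weighted mean into $\Theta$ by more than the outliers push it out.

Throughout this section $t\le M/4$. For a parameter $K\ge1$, put
\[
\eta=\frac Kn,\qquad\tau=\frac{32\sigma^2}t+Kt,\qquad U=\sum_i|[\xi_i]_\tau|^2.
\]
Write $\tilde x=(x,M)\in\R^{d+1}$. For a symmetric matrix $\Sigma\succeq\tau^2\mathrm{Id}$, define
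\[
\omega_\Sigma(x)=\min\{1,\,1/|\Sigma^{-1/2}\tilde x|\}.
\]
The map $r\mapsto\min\{1,1/r\}$ is $1$-Lipschitz, so $\omega_\Sigma$ is $(1/\tau)$-Lipschitz.

\begin{lemma}[Pathwise bound]\label{lem:det}
Let $w_i=\omega_{\Sigma_i}(X_i)$, where
\begin{equation}\label{eq:sandwich}
\tau^2\mathrm{Id}\preceq\Sigma_i\preceq\Sigma:=\tau^2\mathrm{Id}+\eta\sum_{l=1}^nw_l^2\tilde X_l\tilde X_l^{\mathsf T}\qquad(i\le n).
\end{equation}
Let $T=\sum_iw_iX_i/\sum_iw_i$. If $\eta U\le\tau^2/8$, then
\[
\Bigl(\sum_iw_i\Bigr)\rho_\Theta(T)\le\Bigl|\sum_i\omega_{\Sigma_i}(\theta_i)[\xi_i]_\tau\Bigr|+\frac{3U}\tau.
\]
\end{lemma}

\begin{proof}
We may assume that $T\notin\Theta$. Choose a unit vector $v$ for which $\ell(x)=\ip vx-\max_{\theta\in\Theta}\ip v\theta$ satisfies $\ell(T)=\rho_\Theta(T)$. Since $\Theta\subset B_M$, we have $\ell(x)=\ip u{\tilde x}$ for some $u$ with $|u|^2\le2$. Put
\[
\ell_i=\ell(X_i)=\zeta_i-g_i,\qquad\zeta_i=\ip v{\xi_i},\qquad g_i=-\ell(\theta_i)\ge0,\qquad H^2=u^{\mathsf T}\Sigma u.
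\]
By the Cauchy--Schwarz inequality,
\[
w_i|\ell_i|\le|\Sigma_i^{1/2}u|\cdot w_i|\Sigma_i^{-1/2}\tilde X_i|\le H.
\]
Call $i$ good if $|\xi_i|\le\tau$. The number $k$ of other indices is at most $U/\tau^2$, so $\eta k\le1/8$. With $\Gamma=\sum_{\rm good}w_ig_i\ge0$,
\begin{equation}\label{eq:split}
\sum_iw_i\ell_i\le\sum_{\rm good}w_i\zeta_i-\Gamma+kH.
\end{equation}

We claim that $kH-\Gamma\le2k\tau$. This is clear if $H\le2\tau$, so let $H>2\tau$. From $\zeta_i^2=(\ell_i+g_i)^2\ge\ell_i^2-2g_i|\ell_i|$ we get $w_i^2\ell_i^2\le|\xi_i|^2+2Hw_ig_i$. Use this for the good indices, and $w_i^2\ell_i^2\le H^2$ for the others. Then
\[
H^2\le2\tau^2+\eta\bigl(kH^2+U+2H\Gamma\bigr)\le\tfrac34H^2+2\eta H\Gamma.
\]
Hence $\Gamma\ge H/(8\eta)\ge kH$, and the claim follows.

The right side of \eqref{eq:split} is therefore at most $\sum_{\rm good}w_i\zeta_i+2k\tau$. For good $i$, the Lipschitz property gives $w_i\zeta_i\le\omega_{\Sigma_i}(\theta_i)\zeta_i+|\xi_i|^2/\tau$. For the other indices, $|[\xi_i]_\tau|=\tau$ and $2\tau\le\omega_{\Sigma_i}(\theta_i)\ip v{[\xi_i]_\tau}+3\tau$. Sum these inequalities, and note that $\sum_iw_i\ell_i=(\sum_iw_i)\ell(T)$.
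\end{proof}

There are two natural ways to satisfy \eqref{eq:sandwich}. The \emph{one-pass estimator} uses
\[
\Sigma_1=\tau^2\mathrm{Id},\qquad\Sigma_{i+1}=\Sigma_i+\eta w_i^2\tilde X_i\tilde X_i^{\mathsf T}.
\]
The \emph{fixed-point estimator} uses $\Sigma_i=\Sigma$ for all $i$, where
\begin{equation}\label{eq:fix}
\Sigma=\tau^2\mathrm{Id}+\eta\sum_i\omega_\Sigma(X_i)^2\tilde X_i\tilde X_i^{\mathsf T}.
\end{equation}
Brouwer's theorem gives a solution with $\tau^2\mathrm{Id}\preceq\Sigma\preceq(\tau^2+2KM^2)\mathrm{Id}$. The pairs of data and solutions form a compact set, so a solution can be selected in a Borel way.

\begin{theorem}[Weighted means]\label{thm:upper}
Let $t\le M/4$. In every model with parameters $(d,\sigma,M)$:
\begin{enumerate}
\item[\rm(a)] If $K=4(d+1)\log(1+M^2/t^2)$ and $n\ge K$, the one-pass estimator satisfies
\[
\Vhat(\rho_\Theta(T)>t)\le4\exp(-cnI(K)).
\]
\item[\rm(b)] If $K=2(d+1)$, the fixed-point estimator satisfies, for every $n$,
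\[
\Vhat(\rho_\Theta(T)>t)\le4(65M/t)^{(d+1)^2}\exp(-cnI(K)).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that $\sum_iw_i\ge n/2$. Let $N$ count the indices with $w_i<1$. For each of them, $w_i|\Sigma_i^{-1/2}\tilde X_i|=1$. In case (a), each such index multiplies $\det\Sigma_i$ by $1+\eta$. By the arithmetic--geometric mean inequality and $\tau\ge Kt$,
\[
(1+\eta)^N\le\frac{\det\Sigma_{n+1}}{\det\Sigma_1}\le\Bigl(1+\frac{2KM^2}{(d+1)\tau^2}\Bigr)^{d+1}\le e^{K/4}.
\]
Since $\eta\le1$, we have $\log(1+\eta)\ge\eta/2$, so $N\le n/2$. In case (b), multiply \eqref{eq:fix} by $\Sigma^{-1}$ and take traces. This gives $\eta N\le d+1$, and again $N\le n/2$.

Next, let $Y_i$ be either $|[\xi_i]_\tau|^2/\tau$ or $\alpha_i[\xi_i]_\tau$, where $\alpha_i\in[0,1]$ is predictable. In both cases $|Y_i|\le\min\{|\xi_i|,\tau\}$, and the conditional mean has norm at most $\sigma^2/\tau\le t/32$. Lemma~\ref{lem:ben} with $y=nt/32$ gives, for $z=Kt^2/\sigma^2$,
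\begin{equation}\label{eq:event}
P\Bigl(\Bigl|\sum_iY_i\Bigr|\ge\frac{nt}{16}\Bigr)\le2\exp\Bigl(-\frac n{128K}\cdot\frac{z\log(3+z/16)}{32+z}\Bigr)\le2e^{-cnI(K)}.
\end{equation}
The first choice of $Y_i$ gives $U/\tau\le nt/16$ outside such an event. In that case $\eta U\le Kt\tau/16\le\tau^2/8$, and Lemma~\ref{lem:det} yields
\begin{equation}\label{eq:final}
\rho_\Theta(T)\le\frac2n\Bigl|\sum_i\omega_{\Sigma_i}(\theta_i)[\xi_i]_\tau\Bigr|+\frac{3t}8.
\end{equation}
In case (a), $\omega_{\Sigma_i}(\theta_i)$ is predictable, so a second use of \eqref{eq:event} completes the proof.

In case (b), consider the $(d+1)\times(d+1)$ matrices of operator norm at most $1/\tau$. They have a net of radius $t/(32M\tau)$ with at most $(65M/t)^{(d+1)^2}$ elements. Apply \eqref{eq:event} with $\alpha_i=\min\{1,1/|A\tilde\theta_i|\}$ for each $A$ in the net. Replacing $\Sigma^{-1/2}$ by the nearest $A$ changes each weight by at most $t/(16\tau)$, because $|\tilde\theta_i|\le2M$. Outside the exceptional events, the sum in \eqref{eq:final} therefore has norm at most $nt/8$, and $\rho_\Theta(T)<t$.
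\end{proof}

\section{Optimality of the exponent (up to constants)}

We construct several models whose expectation sets are close to no common point, and one law that resembles a prior of each. Note that $I(D)$ decreases in $D$ while $DI(D)$ increases. Changing $D$ by a bounded factor therefore changes $I(D)$ by at most that factor.

\begin{lemma}[Change of measure]\label{lem:test}
Let $\cQ_1,\dots,\cQ_D$ be models with parameters $(d,\sigma,M)$, and suppose that no point is within $t$ of all their expectation sets. Let $P_j\in\conv\cQ_j$ and $P_0$ be finitely supported laws. Suppose that $\Lambda_j(x)=\log^+(P_0(x)/P_j(x))$ is at most $\lambda>0$ on the support of $P_0$, and that $E_{P_0}\Lambda_j\le\kappa$, for every $j$. Then
\[
\Delta_n(t;M)\ge(2D)^{-1-\lambda}e^{-2n\kappa}.
\]
\end{lemma}

\begin{proof}
Fix $T$. Its $D$ failure events $A_j$ cover the sample space, so $P_0^n(A_j)\ge1/D$ for some $j$. Since $e^x\le1+2x$ on $[0,1]$, we have $E_{P_0}e^{\Lambda_j/\lambda}\le e^{2\kappa/\lambda}$. By Markov's inequality, $\sum_i\Lambda_j(X_i)>2n\kappa+\lambda\log(2D)$ has $P_0^n$-probability at most $1/(2D)$. On the rest of $A_j$ we have $P_j^n\ge(2D)^{-\lambda}e^{-2n\kappa}P_0^n$. Finally, $P_j^n$ is a prior of $\cQ_j$ by Lemma~\ref{lem:priors}.
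\end{proof}

Below, $v_1,\dots,v_D\in\R^{D-1}$ are the vertices of a regular simplex. They are unit vectors, their sum is zero, and $\ip{v_j}{v_l}=-1/(D-1)$ for $j\ne l$.

\begin{theorem}[Lower bound for all statistics]\label{thm:lower}
Let $\sigma\le M$, $t\le M/4$ and $n\ge2D_*\log(4D_*)$. Then
\[
\Delta_n(t;M)\ge\tfrac14\exp\bigl(-CnI(D_*)\bigr).
\]
\end{theorem}

\begin{proof}
Scale so that $\sigma=1$. Put
\[
D=\min\{d+1,\lfloor M/(2t)\rfloor\}\ge2,\qquad z=Dt^2,\qquad B=2(D-1)t\le M.
\]
Then $D_*/4\le D\le2D_*$. Hence $n\ge D\log(2D)$, and it suffices to prove the bound with $I(D)$.

In the first two cases below, $\cQ_j$ consists of the point masses $\delta_{Bv_l}$, $l\ne j$, and one law $\nu_j$ on the line $\R v_j$ with $\ip{v_j}{m(\nu_j)}\le-2t$. Its expectation set then lies in $\{\ip{v_j}x\le-2t\}$. Every point $x$ has $\ip{v_j}x\ge0$ for some $j$, so no point is within $t$ of all these sets. By Lemma~\ref{lem:test}, it is enough to arrange that
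\begin{equation}\label{eq:goal}
1+\lambda+D\kappa\le C\log(1+z).
\end{equation}

\emph{Case 1: $t^2\ge1/80$.} Let $\nu_j$ give mass $q=(D+1+9D^2t^2)^{-1}$ to $Bv_j$ and the remaining mass to $-4tv_j$. These points are at distance $2(D+1)t\le3Dt$. So the mean along $v_j$ is at most $-2t$, and the variance is at most $1$. Take
\[
P_0=\frac1D\sum_l\delta_{Bv_l},\qquad P_j=\frac1D\Bigl(\nu_j+\sum_{l\ne j}\delta_{Bv_l}\Bigr).
\]
We may use $\lambda=\log(1/q)$ and $\kappa=\lambda/D$. Here $D\le80z$, so $1/q\le(1+40z)^2$. Since also $z\ge1/40$, \eqref{eq:goal} holds.

\emph{Case 2: $t^2<1/80$ and $z\ge1$.} Now $B\ge Dt\ge1/t$. Let $\nu_j$ give mass $32t^2$ to $-v_j/(8t)$, mass $q=1/(2B^2)\le t^2/2$ to $Bv_j$, and the remaining mass to $0$. This law is supported in $B_M$ and has second moment $1$. Its mean along $v_j$ is $-4t+1/(2B)\le-2t$, and $\nu_j(0)\ge1-33t^2>1/2$. With $\epsilon=1/z$, take
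\[
P_0=\epsilon\delta_0+\frac{1-\epsilon}D\sum_l\delta_{Bv_l},\qquad
P_j=\Bigl(\epsilon+\frac{1-\epsilon}D\Bigr)\nu_j+\frac{1-\epsilon}D\sum_{l\ne j}\delta_{Bv_l}.
\]
On the support of $P_0$, the function $\Lambda_j$ vanishes outside $\{0,Bv_j\}$, and
\[
\Lambda_j(0)\le66t^2\le1,\qquad\Lambda_j(Bv_j)\le\log\frac1{D\epsilon q}\le\log(8z^2).
\]
We may use $\lambda=\log(8z^2)$ and $\kappa=(66+\lambda)/D$, so \eqref{eq:goal} holds again.

\emph{Case 3: $t^2<1/80$ and $z<1$.} Here $I(D)\ge t^2\log2$, and two classical models suffice. Let $P_\pm$ be the laws on $\{-e_1,e_1\}$ with means $\pm2te_1$, and let $P_0$ be uniform on this set. One of the two failure events $A_\pm$ has $P_0^n$-probability at least $1/2$. Since $\sum_xP_0(x)^2/P_\pm(x)=1/(1-4t^2)$, the Cauchy--Schwarz inequality gives $P_\pm^n(A_\pm)\ge\frac14(1-4t^2)^n\ge\frac14e^{-8nt^2}$ for that sign.
\end{proof}

\begin{corollary}[The optimal exponent]\label{cor:exp}
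For $\sigma\le M$ and $t\le M/4$,
\[
cI(D_*)\le\liminf_{n\to\infty}\frac{-\log\Delta_n(t;M)}n\le\limsup_{n\to\infty}\frac{-\log\Delta_n(t;M)}n\le CI(D_*).
\]
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:lower} with Theorem~\ref{thm:upper}(b) if $d\le M/t$, and with Corollary~\ref{cor:mean} otherwise.
\end{proof}

\section{Sharp bounds that do not depend on $M$}

For $t\le\sigma/\sqrt d$, Corollary~\ref{cor:exp} gives a sub-Gaussian exponent however large the fixed bound $M$ is. We now show that this fails when the bound must hold uniformly in $M$. We begin with what can be guaranteed.

\begin{proposition}[A trimmed estimator]\label{prop:helly}
Let $m\ge1$ be an integer with $n_0:=n-(d+1)(m-1)\ge1$. There is a statistic $T$, depending only on $n,d,m$, such that in every model and for all $u>0$,
\[
\Vhat\Bigl(\rho_\Theta(T)>\frac{\sigma\sqrt n}{n_0}\bigl(\sqrt{(d+1)(m-1)}+3u\sqrt m\bigr)\Bigr)\le\Bigl(\frac{52}{u^2}\Bigr)^m.
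\]
\end{proposition}

\begin{proof}
Put $k=(d+1)(m-1)$. For each set $S$ of $m-1$ indices, let
\[
C_S=\conv\Bigl\{\frac1{n_0}\sum_{i\notin A}X_i:\ A\supset S,\ |A|=k\Bigr\}.
\]
Any $d+1$ of the sets $S$ lie in a common $A$. By Helly's theorem, the intersection of all the $C_S$ is nonempty. Let $T$ be its point of least norm. This is a semialgebraic, and hence Borel, function of the data.

We may assume that $u\ge1$. Put $y=u\sigma\sqrt{nm}$ and $\tau=y/(4m)$. By successive conditioning, the probability that at least $m$ indices have $|\xi_i|>\tau$ is at most $\binom nm(\sigma^2/\tau^2)^m\le(16e/u^2)^m$. Otherwise these indices lie in some $S$. For every $A\supset S$ of size $k$ and every $a>0$, we then have
\[
\Bigl|\sum_{i\notin A}\xi_i\Bigr|\le\Bigl|\sum_i[\xi_i]_\tau\Bigr|+ka+\sum_i\bigl(|[\xi_i]_\tau|-a\bigr)_+.
\]
If $k=0$, the last two terms can be omitted. If $k>0$, take $a=\frac\sigma2\sqrt{n/k}$.

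By \eqref{eq:clip} and Lemma~\ref{lem:ben}, the first term is at most $n\sigma^2/(4\tau)+y\le2y$, and the last is at most $n\sigma^2/(4a)+y$. Each bound fails with probability at most $2(2/u^2)^m$. The total is at most $\sigma\sqrt{nk}+3y$. Thus every generator of $C_S$ is within $(\sigma\sqrt{nk}+3y)/n_0$ of $\Theta$. Since $\rho_\Theta$ is convex, so is $T$. Finally, $(16e)^m+4\cdot2^m\le52^m$.
\end{proof}

The next lemma is the main step of the lower bound. It starts from a sequence whose variance is small in a single direction, and may be very large in the others. Using one extra coordinate, it absorbs all the other directions into the uncertain mean, even though they are correlated with the noise. We add a trend whose slope is revealed one digit at a time. The unwanted part of the $i$th term is then accounted for afterwards, by the choice of the $i$th digit.

\begin{lemma}[Hiding noise in the mean]\label{lem:hide}
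Let $d\ge2$, and let $v_1,\dots,v_D\in\R^{d-1}$ be unit vectors with sum zero. Let $\nu$ be a finitely supported law on $\R$ with mean $\mu<-t$ and variance at most $\sigma^2$. For each $j$, let $R_j$ be the law of a sequence $W=(W_1,\dots,W_n)$ in $\R^{d-1}$ such that:
\begin{enumerate}
\item[\rm(a)] the variables $Z_i=\ip{v_j}{W_i}$ are independent with law $\nu$;
\item[\rm(b)] $W_i$ is a function of $(O,Z_1,\dots,Z_i)$, where $O$ takes finitely many values and is independent of $(Z_1,\dots,Z_n)$.
\end{enumerate}
Suppose that every $R_j$ dominates one positive measure $R$ of mass $\alpha$. Then $\Delta_n(t;M)\ge\alpha/(2D)$ for some finite $M$. This remains true if only shift models over polytopes are allowed.
\end{lemma}

\begin{proof}
Let $B$ bound all the $|W_i|$, and put $r=2ndB$. Choose $b>1$ so large that $\beta=r/(b-1)$ satisfies $(|\mu|-\beta)/(1+\beta)>t$. Let $G_1,\dots,G_n$ be independent and uniform on the ball of radius $r$ in $\R^{d-1}$, and independent of $(O,Z)$. In experiment $j$, draw $W$ from $R_j$ and set
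\begin{gather*}
g_i=G_i-(W_i-Z_iv_j),\qquad\gamma=\sum_{l=1}^nb^{-l}g_l,\\
X_i=\Bigl(b^i,\ \sum_{l\le i}b^{i-l}g_l+W_i\Bigr)\in\R\times\R^{d-1}.
\end{gather*}

\emph{The experiments overlap.} Given $W$, the $g_i$ are independent and uniform on balls of radius $r$ whose centres have norm at most $B$. Let $\Upsilon$ be the law of $n$ independent uniform points in the centred ball of radius $r-B$. In every experiment, the law of $(g,W)$ dominates
\[
(1-B/r)^{n(d-1)}\,\Upsilon\otimes R\ge\tfrac12\,\Upsilon\otimes R.
\]
Both $X$ and $\gamma$ are functions of $(g,W)$ that do not involve $j$. The linear forms
\[
\ell_j(x_0,x)=\ip{v_j}{x-x_0\gamma}
\]
sum to zero. For any statistic $T$, the events $\{\ell_j(T(X))\ge0\}$ therefore cover the space of $(g,W)$. So there is a $j$ for which this event has probability at least $\alpha/(2D)$ in experiment $j$. By Fubini's theorem, we can freeze $(G,O)$ at a value for which its probability over $Z$ is still at least $\alpha/(2D)$.

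\emph{The frozen experiment is a prior.} Since $g_i+W_i=G_i+Z_iv_j$, we have $X_i=\theta_i+\xi_i$ with
\[
\theta_i=\Bigl(b^i,\ \sum_{l<i}b^{i-l}g_l+G_i+\mu v_j\Bigr),\qquad\xi_i=\bigl(0,(Z_i-\mu)v_j\bigr).
\]
The $\xi_i$ are i.i.d.\ and centred, with total variance at most $\sigma^2$. By (b), $\theta_i$ is a function of $Z_1,\dots,Z_{i-1}$. Let $\Theta$ be the convex hull of the finitely many possible values of $\theta_1,\dots,\theta_n$. By Lemma~\ref{lem:priors}, the law of $X$ is a prior of the shift model over $\Theta$ with noise $\xi_1$. This model is bounded by a number $M$ that depends only on $n,d,B,b$.

\emph{The statistic fails.} Since $\ip{v_j}{g_l}=\ip{v_j}{G_l}$, the form $\ell_j$ is deterministic once $G$ is frozen. Its norm is at most $1+|\ip{v_j}\gamma|\le1+\beta$. Moreover,
\[
\ell_j(\theta_i)=\mu-\sum_{l>i}b^{i-l}\ip{v_j}{G_l}\le\mu+\beta,
\]
so $\ell_j\le\mu+\beta$ on $\Theta$. Hence $\ell_j(T)\ge0$ implies $\rho_\Theta(T)\ge(|\mu|-\beta)/(1+\beta)>t$.
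\end{proof}

\begin{proposition}[A shifted three-point noise]\label{prop:lower}
Let $D$ and $m$ be integers with $2\le D\le d$, $m\ge1$ and $Dm\le n$, and let $0<\varepsilon<1$. For some finite $M$,
\[
\Delta_n\Bigl((1-\varepsilon)\sigma\sqrt{\frac{Dm}n};\,M\Bigr)\ge\frac1{4D}\Bigl(\frac\varepsilon{2D}\Bigr)^m.
\]
\end{proposition}

\begin{proof}
Take $\sigma=1$, and let $v_1,\dots,v_D\in\R^{d-1}$ be the vertices of a regular simplex. Put
\[
p=\frac{Dm}n,\qquad q=\frac\varepsilon{D^2},\qquad a=\frac1{\sqrt{p(1+\varepsilon)}},\qquad B=(D-1)a.
\]
Let $\nu$ give masses $pq$, $p(1-q)$ and $1-p$ to $B$, $-a$ and $0$. Its second moment is at most $pa^2(1+\varepsilon)=1$. Its mean $\mu$ satisfies
\[
-\mu=pa(1-\varepsilon/D)\ge(1-\varepsilon/2)^2\sqrt p>(1-\varepsilon)\sqrt p.
\]

We first define a reference law $R_0$. Each index is \emph{active} with probability $p$, independently of the others, and $W_i=0$ at inactive indices. Divide the successive active indices into \emph{rounds} of length $D$. In each round, the values of $W_i$ run through an independent uniform permutation of $Bv_1,\dots,Bv_D$. Here and below we generate an infinite sequence and keep its first $n$ terms.

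To define $R_j$, draw the $Z_i$ independently from $\nu$, and call $i$ active if $Z_i\ne0$. For each round, draw an independent uniform ordering of $\{Bv_l:l\ne j\}$. The first $n$ of these orderings form $O$. Set $W_i=0$ if $Z_i=0$, and $W_i=Bv_j$ if $Z_i=B$. If $Z_i=-a$, let $W_i$ be the next unused entry in the ordering of the current round, or its last entry if all have been used. Then $\ip{v_j}{W_i}=Z_i$, and conditions (a) and (b) of Lemma~\ref{lem:hide} hold.

Under both laws, the set of active indices has the same distribution. The contents of the rounds are independent of it and of each other. A round equals a given permutation with probability $1/D!$ under $R_0$. Under $R_j$ this probability is
\[
\frac{q(1-q)^{D-1}}{(D-1)!}\ge\frac\varepsilon{2D}\cdot\frac1{D!}.
\]
Let $F$ be the event that at most $Dm$ of the first $n$ indices are active. On $F$, only the first $m$ rounds matter. Hence every $R_j$ dominates $R=(\varepsilon/(2D))^mR_0(\,\cdot\cap F)$. A binomial law with integer mean has that mean as a median, so $R_0(F)\ge1/2$. Lemma~\ref{lem:hide} gives the result.
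\end{proof}

Define the optimal radius by $r_n(\delta)=\inf\{t>0:\Delta_n(t;\infty)\le\delta\}$.

\begin{theorem}[The optimal radius]\label{thm:radius}
Let $d\ge2$ and $L=\log(1/\delta)/\log d$.
\begin{enumerate}
\item[\rm(a)] If $L\ge7$ and $n\ge3dL$, then $r_n(\delta)\asymp\sigma\sqrt{dL/n}$.
\item[\rm(b)] If $d\to\infty$, $L\to\infty$ and $dL/n\to0$, then
\[
r_n(\delta)=(1+o(1))\,\sigma\sqrt{\frac{d\log(1/\delta)}{n\log d}}.
\]
\item[\rm(c)] If $1\le nt^2/\sigma^2\le\min\{d,n\}/4$, then
\[
\Bigl(\frac{\sigma^2}{20nt^2}\Bigr)^2\le\Delta_n(t;\infty)\le\frac{\sigma^2}{nt^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $\delta=d^{-L}$, and that $\Delta_n(t;M)$ is nonincreasing in $t$ and nondecreasing in $M$.

(a) For the upper bound, use Proposition~\ref{prop:helly} with $m=\lceil L\rceil$ and $u^2=52d$. Then $n_0\ge n/2$, and the failure probability is at most $d^{-m}\le\delta$. For the lower bound, use Proposition~\ref{prop:lower} with $D=d$, $\varepsilon=1/2$ and $m=\lfloor L/7\rfloor$. The bound there is $(4d)^{-m-1}\ge d^{-6m}>\delta$.

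(b) Fix $\varepsilon\in(0,1)$. Use Proposition~\ref{prop:helly} with $m=\lceil(1+\varepsilon)L\rceil$ and $u=\varepsilon\sqrt d$. Use Proposition~\ref{prop:lower} with $D=d$ and $m=\lfloor(1-\varepsilon)L\rfloor$. Both probability bounds have the form $d^{-m(1+o(1))}$. So eventually the first is below $\delta$ and the second is above it. Since $n_0/n\to1$,
\[
(1-\varepsilon)^{3/2}-o(1)\le\frac{r_n(\delta)}{\sigma\sqrt{dL/n}}\le(1+3\varepsilon)\sqrt{1+\varepsilon}+o(1).
\]
Let $\varepsilon\downarrow0$.

(c) The upper bound is in Corollary~\ref{cor:mean}. For the lower bound, use Proposition~\ref{prop:lower} with $m=1$, $\varepsilon=1/2$ and $D=\lceil4nt^2/\sigma^2\rceil\le5nt^2/\sigma^2$.
\end{proof}

\begin{remark}[The two limits do not commute]
Fix $d\ge5$ and $t\le\sigma/\sqrt d$. For every fixed $M\ge4\sigma$, the exponential rate of $\Delta_n(t;M)$ is of order $t^2/\sigma^2$. On the other hand, take $D=d$, $\varepsilon=1/2$ and $m=\lceil4nt^2/(d\sigma^2)\rceil$ in Proposition~\ref{prop:lower}. This shows that the rate of $\sup_M\Delta_n(t;M)$ is at most $4t^2\log(4d)/(d\sigma^2)$. For large $d$, the limits $n\to\infty$ and $M\to\infty$ therefore cannot be exchanged. For such $d$, Theorem~\ref{thm:upper}(b) also shows that any example with this smaller rate must have $M$ exponentially large in $n$.
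\end{remark}

\section{Discussion and open problems}

Three questions are left open. First, the optimal exponent in Theorem~\ref{thm:upper}(b) comes with a large prefactor, while the constant prefactor of part (a) costs a factor $\log(M/t)$ in the effective dimension. Proposition~\ref{prop:lower} rules out a bound with the optimal exponent and a prefactor independent of $M$, but we have not found the joint dependence of $\Delta_n(t;M)$ on $n$ and $M$. Second, Theorem~\ref{thm:radius}(c) places the exponent of the polynomial tail between $1$ and $2$. If it is $1$, Chebyshev's inequality for the sample mean is optimal among all statistics in that range. Third, the one-pass estimator costs $O(d^2)$ arithmetic operations per observation, whereas the estimator of Proposition~\ref{prop:helly} involves exponentially many subsets. We have not studied how efficiently the optimal radius can be attained.

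\begin{thebibliography}{99}

\bibitem{Cat} O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 48 (2012), 1148--1185.

\bibitem{CQRZ} F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628 (2026).

\bibitem{CC} Z. Chen and Y. Cherapanamjeri. Statistical barriers to affine-equivariant estimation. arXiv:2310.10758 (2023).

\bibitem{FPSS} X. Fang, S. Peng, Q.-M. Shao and Y. Song. Limit theorems with rate of convergence under sublinear expectations. \emph{Bernoulli} 25 (2019), 2564--2596.

\bibitem{HZZG} J. He, D. Zhou, T. Zhang and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. \emph{Advances in Neural Information Processing Systems} 35 (2022).

\bibitem{HLL} M. Hu, X. Li and X. Li. Convergence rate of Peng's law of large numbers under sublinear expectations. \emph{Probab. Uncertain. Quant. Risk} 6 (2021), 261--266.

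\bibitem{JP} H. Jin and S. Peng. Optimal unbiased estimation for maximal distribution. \emph{Probab. Uncertain. Quant. Risk} 6 (2021), 189--198.

\bibitem{LH} X. Li and M. Hu. Inequalities for independent random vectors under sublinear expectations (2024). Quoted here from~\cite{S}.

\bibitem{LM} G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.} 47 (2019), 783--794.

\bibitem{Mar} R. A. Maronna. Robust $M$-estimators of multivariate location and scatter. \emph{Ann. Statist.} 4 (1976), 51--67.

\bibitem{MHVG} H. Mendes, M. Herlihy, N. Vaidya and V. K. Garg. Multidimensional agreement in Byzantine systems. \emph{Distrib. Comput.} 28 (2015), 423--441.

\bibitem{Min} S. Minsker. Geometric median and robust estimation in Banach spaces. \emph{Bernoulli} 21 (2015), 2308--2335.

\bibitem{Peng} S. Peng. \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}. Springer, 2019.

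\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22 (1994), 1679--1706.

\bibitem{S} N. Seyoum. Exponential concentration inequalities for independent random vectors under sublinear expectations. arXiv:2602.21465 (2026).

\end{thebibliography}

\end{document}
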